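# Unknown marginals in randomized rounding: efficient Bernoulli factories for matchings, flows and polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to round an unknown point of a polytope to a random vertex whose expectation is exactly that point, given only samples. For bipartite perfect matchings, the known algorithm takes exponentially many samples, and its cost is unbounded near the vertices. We treat the unknown point as a Markov chain with an unknown mixing time, and obtain an algorithm that uses $O(n^2\log n)$ expected row samples and time on every $n\times n$ doubly stochastic matrix. The result extends to flow polytopes. For every polytope in $[0,1]^m$ that admits exact rounding, we also give an algorithm with expected time $\mathrm{poly}(m/\delta)$, and one with the worst-case optimal number $\Theta(m/\delta)$ of samples. Here $\delta$ is the unknown distance from the point to the boundary of the cube.

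## 1 INTRODUCTION

Randomized rounding turns a fractional solution of a combinatorial problem into a random integral solution with the same expectation. The basic example is a fractional assignment of $n$ agents to $n$ items, that is, a doubly stochastic matrix $X$. By the Birkhoff–von Neumann theorem, there is a random perfect matching that assigns agent $i$ to item $j$ with probability $X(i,j)$. When $X$ is known, this matching can be sampled efficiently (see, e.g., Gandhi et al., 2006). Often, however, the entries of $X$ are expectations that can only be sampled. In mechanism design, for instance, they are averages over the types of other agents, and even a small estimation error can destroy exact incentive compatibility (Dughmi et al., 2017).

An algorithm that turns coins of unknown bias into an exact sample of a related distribution is called a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). Niazadeh, Paes Leme and Schneider (2021) characterized the polytopes that can be rounded by a factory, and constructed one for perfect matchings. They later constructed factories for flow polytopes (Niazadeh et al., 2024). Paes Leme and Schneider (2023) showed that factories exist even when some coins have bias zero or one.

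The remaining challenge is efficiency. The matching factory of Niazadeh et al. draws a permutation and a spanning tree, flips $2n-1$ coins that these determine, and restarts unless all show heads. When all entries of $X$ equal $1/n$, this takes $n^{2n-1}$ rounds in expectation. Even for fixed $n$, its cost tends to infinity as $X$ approaches a permutation matrix. To our knowledge, it has been open whether polynomially many samples suffice. We will see that **they do, with a bound that depends on $n$ alone and holds on the entire polytope.**

One might estimate $X$ and round the estimate. But the empirical matrix is usually not doubly stochastic, and repairing it by scaling or by projection onto the polytope introduces bias. Alternatively, one might run a Markov chain on matchings whose stationary distribution has the right marginals. Stopping it at a fixed time leaves a bias towards the initial matching. Coupling From the Past (CFTP; Propp and Wilson, 1996) removes such bias, and Morina et al. (2022) used it to build factories for rational functions. In its generic form, however, it would simulate the chain from all $n!$ matchings.

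In this work, we seek exact samples without knowing a mixing time, as Zahavy, Cohen, Kaplan and Mansour (2020) do in reinforcement learning. They let the simulation determine its own horizon, which makes their estimates exactly unbiased. In particular, they estimate the difference between a known policy and an unknown expert by starting two trajectories at one state and following the expert until they coalesce. Our basic step resembles this, with a known matching as the policy and $X$ as the expert. The two trajectories enclose an alternating cycle, and switching along it moves the matching towards $X$ at an exactly known rate. We then replace the infinite past of CFTP by a finite random horizon. The main new ingredient is a modified sampler for $X$ that exactly cancels the remaining influence of the initial matching.

Section 2 gives the matching factory, and shows that no factory has a uniformly bounded moment of order greater than one. Section 3 applies the same cancellation to every polytope that admits a factory. It also determines, by a separate argument, the optimal number of coin flips for such polytopes. Section 4 treats flows.

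### 1.1 PRELIMINARIES

Let $\mathcal P\subseteq[0,1]^m$ be a known polytope and let $x\in\mathcal P$ be unknown. A **Bernoulli factory** for $\mathcal P$ adaptively flips coins with biases $x_1,\dots,x_m$, halts almost surely, and returns a vertex of $\mathcal P$ with expectation $x$. It may use auxiliary randomness. Unless stated otherwise, this is required for all $x\in\mathcal P\cap(0,1)^m$.

**Theorem 1** (Niazadeh et al., 2021). *A polytope $\mathcal P\subseteq[0,1]^m$ that meets $(0,1)^m$ has a Bernoulli factory if and only if $\mathcal P=[0,1]^m\cap\mathcal H$ for an affine subspace $\mathcal H$.*

A **generative model** for a row-stochastic matrix $X$ answers a query $i$ with an independent column $j$, drawn with probability $X(i,j)$. A coin is a row with two columns. Conversely, Section 4 simulates a query using coins for the entries of the row. Queries, arithmetic operations, uniform draws of an index and flips of a coin of known bias each take unit time.

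A **transcript** is a finite sequence of queries and answers. The probability that an algorithm sees a given transcript and then returns a given output is the product of the probabilities of the answers, times a factor that does not depend on $X$.

A **perfect matching** is a permutation $\sigma$ of $\{1,\dots,n\}$, and $M_\sigma$ is its permutation matrix. We assume $n\ge2$, and write $\lambda=1-1/n$ and $H_n=\sum_{k=1}^n1/k$. A doubly stochastic $X$ and a permutation $\sigma$ define the **alternating chain** on rows,
$$P_\sigma(i,i')=X(i,\sigma(i')).$$
To take a step, we query row $i$ and move to the row that holds the returned column. The matrix $P_\sigma$ is doubly stochastic. It may be periodic or reducible, and it may mix arbitrarily slowly.

An **excursion** from a state $v$ is a trajectory run from $v$ until it first returns to $v$. Its **loop erasure** is obtained by starting at $v$ and repeatedly following the step that the excursion took when it last left the current state. This is a simple directed cycle through $v$, possibly of length one.

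### 1.2 EXAMPLE

The case $n=2$ can be solved with one query, but it illustrates the difficulty. Let $X(1,1)=X(2,2)=p=2/3$. Querying both rows until their answers differ returns the identity with probability $p^2/(p^2+(1-p)^2)=4/5$. The chain of Section 2.2, run for $T$ steps from the identity, returns it with probability $2^{-T}+(1-2^{-T})p$. This is biased for every $T$.

The bias would vanish if we ran the chain with $p'=(p-2^{-T})/(1-2^{-T})$ in place of $p$. But $p'$ is a probability only if $T\ge\log_2(1/p)$. As with an unknown mixing time, the required horizon depends on a quantity that we do not know. We will therefore let the samples choose both the initial matching and the horizon.

## 2 SAMPLING A MATCHING WITH UNKNOWN MARGINALS

### 2.1 EXCURSIONS OF A DOUBLY STOCHASTIC CHAIN

We need two classical facts, which we prove for completeness. The first is a form of the recurrence formula of Kac (1947). It is the reason that our bounds do not involve a mixing time.

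**Lemma 2.** *Let $P$ be doubly stochastic and let $F$ be a nonempty set of states. Start the chain at a uniform state of $F$ and run it until it first returns to $F$. For every state $i$, the expected number of steps taken from $i$ is at most $1/|F|$.*

*Proof.* For $i\in F$, only the first step can be taken from $i$, and the claim follows. For $i\notin F$, the expectation is $1/|F|$ times the total weight of the paths that start in $F$, do not visit $F$ again, and end at $i$. Reverse these paths. Their total weight is the probability that the chain with transition matrix $P^\top$, started at $i$, ever reaches $F$. This is at most one. ∎

In particular, excursions end almost surely. The second fact combines the formula for loop-erased walks (see Lawler and Limic, 2010) with the cycle decomposition of Qian and Qian (1982).

**Lemma 3.** *Let $P$ be doubly stochastic and let $C$ be a simple directed cycle. The probability that an excursion from $v$ has loop erasure $C$ is the same for all $v\in C$. Denoting it by $w(C)$, we have*
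$$\sum_{C\ni(i,i')}w(C)=P(i,i')\qquad\text{for all }i,i'.$$

*Proof.* The uniform distribution is stationary, so every communicating class is closed, and the restriction of $P$ to it is doubly stochastic. We may thus assume that $P$ is irreducible. For a nonempty set $U$, let $D(U)>0$ be the determinant of $I-P$ with the rows and columns of $U$ deleted. An empty determinant equals one.

Write $C=(v_0,\dots,v_{k-1})$ with $v_0=v$, and let $U_j=\{v_0,\dots,v_{j-1}\}$. An excursion erases to $C$ exactly when it traverses $C$ with a closed walk inserted at each $v_j$, $j\ge1$, where this walk avoids $U_j$ and may be empty. The decomposition is unique.

The total weight of the closed walks allowed at $v_j$ is a diagonal entry of the inverse of $I-P$ restricted to the complement of $U_j$. By Cramer's rule, it equals $D(U_{j+1})/D(U_j)$. The product telescopes, so the probability of $C$ is
$$\frac{D(U_k)}{D(\{v\})}\prod_{(i,i')\in C}P(i,i').$$
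Only the denominator could depend on the choice of $v\in C$. It is a diagonal entry of the adjugate of $I-P$. The columns of the adjugate lie in the right kernel of $I-P$, and its rows lie in the left kernel. Both kernels consist of the constant vectors, so all entries of the adjugate are equal.

Finally, the sum in the statement is the probability that the loop erasure of an excursion from $i$ contains $(i,i')$. The excursion leaves $i$ only once, so this happens exactly when its first step is to $i'$. ∎

### 2.2 ESTIMATING THE DIFFERENCE FROM A KNOWN MATCHING

Start two trajectories at a row $v$. The first follows the known matching to the column $\sigma(v)$ and waits there. The second follows the unknown matrix, returning from columns to rows along $\sigma$, until it reaches the same column. The second trajectory is an excursion of the alternating chain. Algorithm 1 uses it to produce an unbiased estimate of the difference from $M_\sigma$, scaled by $1/n$, that is also a legal change of the matching.

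> **Algorithm 1: one step**
>
> Given: a permutation $\sigma$ and a generative model for a doubly stochastic matrix $Y$.
> 1. Draw a uniform row $v$. Run an excursion from $v$ in the alternating chain of $Y$ and $\sigma$, and let $C$ be its loop erasure.
> 2. Set $\sigma'=\sigma$. With probability $1/|C|$, apply $C$: set $\sigma'(i)=\sigma(i')$ for every edge $(i,i')$ of $C$.
> 3. Return $\sigma'$.

**Lemma 4.** *Algorithm 1 queries each row at most once in expectation, and returns a permutation with*
$$\mathbb E[M_{\sigma'}]=\lambda M_\sigma+(1-\lambda)Y.$$

*Proof.* The query bound is Lemma 2 with $F=\{v\}$. Applying a cycle permutes the columns held by its rows, so $\sigma'$ is a permutation.

By Lemma 3, a given cycle $C$ is applied with probability
$$\frac{|C|}{n}\cdot w(C)\cdot\frac1{|C|}=\frac{w(C)}n.$$
Hence the probability that an applied cycle passes through row $i$ and gives it column $j$ is $Y(i,j)/n$. With the remaining probability $1-1/n$, no cycle through $i$ is applied, and the row keeps $\sigma(i)$. ∎

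### 2.3 FINDING A FIRST MATCHING

We initialize with the random-walk algorithm of Goel, Kapralov and Khanna (2013), which we call START. It begins with the empty matching and has $n$ phases. Each phase starts at a uniform unmatched row. It queries the current row and moves to the row holding the returned column, until an unmatched column is returned. It then erases the loops of this walk and augments along the resulting path.

**Lemma 5** (Goel et al., 2013). *START returns a perfect matching, each pair $(i,j)$ of which was observed as an answer $j$ to a query $i$. It queries each row at least once, and at most $H_n$ times in expectation.*

*Proof.* Only observed pairs are ever added. Consider a phase with a set $F$ of $k$ unmatched rows, and extend the current matching arbitrarily to a permutation $\tau$. The walk is the chain $P_\tau$, started uniformly in $F$ and stopped when it returns to $F$. By Lemma 2, it queries each row at most $1/k$ times in expectation. Sum over $k$. ∎

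### 2.4 CANCELLING THE INITIAL STATE

After $T$ steps of Algorithm 1, the initial matching still has weight $\lambda^T$ in the marginals. We will subtract this contribution from $X$ in advance.

Two related methods do not apply directly. Randomized truncation (Glynn and Rhee, 2014) removes bias from estimates, but the estimates may leave the polytope. The correction of approximate samplers by Göbel et al. (2024) computes probabilities that are unknown here. We instead use the fact that the initial matching is made of observed samples, so that its contribution can be subtracted by rejecting samples.

We state the construction in a form that also serves Section 3. Let $X$ be any row-stochastic matrix with $n\ge2$ rows. A **starting procedure** halts almost surely after $N\ge n$ queries. It returns a row-stochastic matrix $M$ such that $M(i,j)>0$ only if one of its queries to row $i$ returned $j$. Fix a known function $f$ with $0<f(N)\le N^{-5}$, and define
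$$a=\mathbb E[f(N)],\qquad Y=\frac{X-\mathbb E[f(N)M]}{1-a}.\tag{1}$$
Both $a$ and $Y$ are deterministic functions of $X$, and neither is known to the algorithm.

> **Algorithm 2: a query to row $i$ of $Y$**
> 1. With probability $1-1/n^2$, query row $i$ of $X$ and return the answer.
> 2. Otherwise, run the starting procedure with fresh queries, obtaining $(M',N')$. Independently draw $K\ge1$ with $\Pr[K=k]=1/(k(k+1))$.
> 3. If this run queried row $i$ fewer than $K$ times, query row $i$ of $X$ and return the answer.
> 4. Let $j$ be the $K$-th answer from row $i$. If $j$ is not among the first $K-1$ answers from that row, then with probability $n^2K(K+1)f(N')M'(i,j)$ reject and go to line 1.
> 5. Return $j$.

We call one pass through these lines a trial.

**Lemma 6.** *Algorithm 2 is a generative model for $Y$, and it makes at most $4/3$ trials in expectation. Moreover, $Y\ge\frac34X$ entrywise, and $Y$ satisfies every affine equation that is satisfied by $X$ and by all outputs $M$.*

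*Proof.* In line 4 we have $K\le N'$ and $2\le n\le N'$. The rejection probability is therefore at most $(N'+1)/N'^2\le1$.

Each trial produces a candidate column, which is then returned or rejected. The candidate has distribution $X(i,\cdot)$. This is clear in line 1. For the other lines, imagine that the starting procedure reads its answers from a table that holds an infinite list of independent samples for each row. Since $K$ is independent of the table, the $K$-th entry of list $i$ has distribution $X(i,\cdot)$. If the run did not read this entry, then, given the run and $K$, the entry is distributed as the fresh query of line 3.

Let $\kappa_j$ be the position of the first $j$ among the run's answers from row $i$, and let $\kappa_j=\infty$ if there is none. The probability that the candidate is $j$ and is rejected equals
$$\frac1{n^2}\sum_{k\ge1}\frac1{k(k+1)}\,\mathbb E\Big[\mathbf 1\{\kappa_j=k\}\,n^2k(k+1)f(N')M'(i,j)\Big]=\mathbb E[f(N)M(i,j)],$$
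because $M'(i,j)=0$ when $\kappa_j=\infty$.

A trial therefore returns $j$ with probability $X(i,j)-\mathbb E[f(N)M(i,j)]$. Summing over $j$, it rejects with probability $a$. Since line 1 never rejects, $a\le1/n^2\le1/4$. Trials are independent, so the output has distribution $Y(i,\cdot)$ and the expected number of trials is at most $4/3$. Line 1 of the first trial alone shows that $Y\ge\frac34X$.

Finally, if a linear functional takes the value $\beta$ on $X$ and on every $M$, then its value on $Y$ is $(\beta-a\beta)/(1-a)=\beta$. ∎

For matchings, we use START and set
$$T(N)=4n\lceil\log_2N\rceil,\qquad f(N)=\lambda^{T(N)}\le e^{-4\log_2N}\le N^{-5}.$$

> **Algorithm 3: a factory for perfect matchings**
> 1. Run START on $X$. Let $\sigma_0$ be its output and $N$ its number of queries.
> 2. For $t=1,\dots,T(N)$, obtain $\sigma_t$ from $\sigma_{t-1}$ by Algorithm 1, answering its queries by Algorithm 2.
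> 3. Return $\sigma_{T(N)}$.

**Theorem 7.** *For every $n\times n$ doubly stochastic matrix $X$, Algorithm 3 halts almost surely and returns a permutation $\sigma$ with*
$$\Pr[\sigma(i)=j]=X(i,j)\qquad\text{for all }i,j.$$
*It queries each row $O(n\log n)$ times in expectation, and its expected running time is $O(n^2\log n)$. The implied constants are absolute.*

*Proof.* By Lemma 5, START is a starting procedure. By Lemma 6, $Y$ is doubly stochastic. The calls to Algorithm 2 use fresh randomness, so they form a generative model for $Y$ that is independent of $(\sigma_0,N)$. Iterating Lemma 4 gives
$$\mathbb E[M_\sigma\mid\sigma_0,N]=f(N)M_{\sigma_0}+(1-f(N))Y.$$
Taking expectations and using (1),
$$\mathbb E[M_\sigma]=\mathbb E[f(N)M_{\sigma_0}]+(1-a)Y=X.$$

We turn to the cost. Since $\mathbb E N\le nH_n$, Jensen's inequality gives
$$\mathbb E\,T(N)\le4n\big(1+\log_2(nH_n)\big)=O(n\log n).$$
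Given the past, a step calls Algorithm 2 at most once per row in expectation. Each call makes at most $4/3$ trials in expectation. A trial makes at most one direct query to its own row, and runs START with probability $1/n^2$.

Whether a trial takes place is decided before its randomness is drawn, so these expectations may be multiplied. A step thus queries a given row of $X$ at most
$$\tfrac43\big(1+n\cdot H_n/n^2\big)\le3$$
times in expectation. The total per row is at most $H_n+3\,\mathbb E\,T(N)$.

If we store the inverse matching and the last exit from each row, then walks, loop erasures and switches take constant time per query. In Algorithm 2, only $\min\{K,N'+1\}$ is needed. It can be drawn by stopping at $k=1,2,\dots,N'$ with probability $1/(k+1)$. This draw, and the computation of $f(N')$ by repeated squaring, take $O(N')$ operations. The time bound follows. ∎

We end this section by showing that the expectation in Theorem 7 cannot be replaced by a higher moment. Niazadeh et al. (2021) give a related obstruction to exponential tails for sampling subsets of a fixed size.

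**Theorem 8.** *Let $n\ge3$ and $\eta>0$. Consider any algorithm that returns a permutation with marginals $X$ for every doubly stochastic $X$, and let $R$ be its number of queries. Then $\sup_X\mathbb E[R^{1+\eta}]=\infty$.*

*Proof.* We may assume that $\mathbb E R\le R_0$ for all $X$ and some finite $R_0\ge1$, as otherwise we are done. Let $\tau$ be the transposition $(1\,2)$ and let $X=(1-\epsilon)I+\epsilon M_\tau$. Only $\tau$ and the identity are supported by $X$, so the algorithm returns $\tau$ with probability $\epsilon$.

Call an answer $j$ to a query $i$ unusual if $j\ne i$. Consider a transcript that is possible under $X$ and has at most one unusual answer. It is also possible under $(I+M_\gamma)/2$ for one of the two $3$-cycles $\gamma$ on $\{1,2,3\}$. That matrix does not support $\tau$. Hence, almost surely, the algorithm returns $\tau$ only after two unusual answers.

Under $X$, a first unusual answer occurs with probability at most $\epsilon R_0$. Given that it occurs, a second follows within $k$ queries with probability at most $k\epsilon$. Therefore
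$$\epsilon\le\Pr[R>k]+k\epsilon^2R_0.$$
Taking $k=\lfloor1/(2\epsilon R_0)\rfloor$ gives $\mathbb E[R^{1+\eta}]\ge\frac\epsilon2(2\epsilon R_0)^{-1-\eta}$, which diverges as $\epsilon\to0$. ∎

## 3 GENERAL POLYTOPES

We now consider all the polytopes allowed by Theorem 1. The proofs for this section are in Appendix A.

### 3.1 BACKGROUND

Let $\mathcal P=[0,1]^m\cap\mathcal H$ with $m\ge2$, and let $x\in\mathcal P\cap(0,1)^m$. Our bounds depend on
$$\delta=\min_i\min\{x_i,1-x_i\},$$
which is not given to the algorithms.

It is convenient to give heads and tails separate coordinates. Put $d=2m$, and let
$$\mathcal A=\{(u,\mathbf 1-u):u\in\mathcal H\},\qquad\mathcal Q=\mathcal A\cap[0,\infty)^d.$$
Then $\mathcal Q$ is an affine copy of $\mathcal P$. The unknown point is $z=(x,\mathbf 1-x)\in\mathcal Q$. We also view $z$ as an $m\times2$ row-stochastic matrix, for which the coins are a generative model.

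It suffices to produce a random point of $\mathcal Q$ with expectation $z$, since a known point is easy to round. To do so, choose a line through it in the smallest face that contains it, and move to one of the two ends with probabilities that preserve the mean. A vertex is reached after at most $m$ moves.

### 3.2 ROUNDING IN POLYNOMIAL TIME

Let $y_0\in\mathcal Q$ maximize the smallest coordinate. It is found by one linear program, which depends only on $\mathcal P$. The starting procedure flips each coin until both sides have appeared, and returns $M=y_0$. We take $f(N)=N^{-5}$. Switches along cycles are replaced by small steps that shrink near the boundary.

> **Algorithm 4: a factory for a general polytope**
> 1. Run the starting procedure, and let $N$ be its number of flips. Set $\theta=N^{-5}$, $y=y_0$ and $\Lambda=1$.
> 2. While $\Lambda>\theta$:
>    - Set $\alpha=\min\{(\min_ey_e)^2/d,\ 1-\theta/\Lambda\}$.
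>    - Query each of the $m$ rows once by Algorithm 2, and let $\xi\in\{0,1\}^d$ indicate the answers.
>    - Let $g$ be the orthogonal projection of $\xi$ onto $\mathcal A$.
>    - Set $y\leftarrow y+\alpha(g-y)$ and $\Lambda\leftarrow(1-\alpha)\Lambda$.
> 3. Round $y$ to a vertex.

**Theorem 9.** *Algorithm 4 is a Bernoulli factory for $\mathcal P$. It uses $O\big((m/\delta)^3\log(m/\delta)\big)$ flips in expectation. Given $y_0$ and the projection onto $\mathcal A$, its expected running time is $\mathrm{poly}(m/\delta)$.*

### 3.3 ROUNDING WITH THE OPTIMAL NUMBER OF FLIPS

If only flips are counted, it is enough to wait once for heads and once for tails on each coin. We use the waiting times to run a race of exponential clocks, a form of the Bernoulli race of Dughmi et al. (2017). We then apply Rao–Blackwell averaging to the winner. Completeness of the sufficient statistic forces the average to satisfy all the equations of $\mathcal Q$.

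**Theorem 10.** *Every polytope $\mathcal P=[0,1]^m\cap\mathcal H$ that meets $(0,1)^m$ has a Bernoulli factory whose expected number of flips is*
$$\sum_{i=1}^m\frac1{x_i(1-x_i)}\le\frac{2m}\delta.$$

This is tight up to a constant factor. In particular, a bound that depends only on the dimension, as in Theorem 7, is impossible for general polytopes.

**Theorem 11.** *For every even $m$ and every $\delta\in(0,1/2)$, there is a polytope $[0,1]^m\cap\mathcal H$ containing $x=(\delta,\dots,\delta)$ for which every Bernoulli factory uses at least $m/(2\delta)$ flips in expectation at $x$.*

## 4 FLOWS

Theorem 7 also applies when $X$ is given by one coin for each edge of a known bipartite graph with edge set $E$. To query row $i$, flip uniformly chosen edges at $i$ until one shows heads, and return its column. Each flip succeeds with probability $1/\deg(i)$, and the answer has distribution $X(i,\cdot)$. The factory therefore uses $O(n|E|\log n)$ flips in expectation.

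More generally, consider a directed graph with $m\ge2$ arcs, no self-loops, and integer demands $d_v$. Its flow polytope consists of all $x\in[0,1]^m$ such that
$$\sum_{e\text{ into }v}x_e-\sum_{e\text{ out of }v}x_e=d_v\qquad\text{for every node }v.$$
This covers circulations, paths in acyclic graphs, bipartite subgraphs with prescribed degrees, and subsets of a fixed size.

**Corollary 12.** *Every nonempty flow polytope has a Bernoulli factory that is correct at all of its points, including the boundary, and uses $O(m^2\log m)$ expected flips and time.*

*Proof.* Discard isolated nodes. Create a row for each arc, and $b_v=d_v+\mathrm{outdeg}(v)$ columns for each node $v$. To query an arc $e$ from $u$ to $v$, flip its coin. Return a uniform column of $v$ on heads, and a uniform column of $u$ on tails.

The total probability sent to $v$ is
$$\sum_{e\text{ into }v}x_e+\sum_{e\text{ out of }v}(1-x_e)=b_v.$$
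So $b_v\ge0$, a node without columns is never chosen, and the resulting $m\times m$ matrix is doubly stochastic. Apply Theorem 7, and select the arcs that are matched to a column of their end node. Each arc $e$ is selected with probability $x_e$. Exactly $b_v$ rows are matched to $v$, so the selected arcs meet the demands and form a vertex of the polytope. ∎

## 5 DISCUSSION

We showed that matchings and flows can be rounded exactly from samples in expected polynomial time, **with no assumption on the unknown point**. The main tools were trajectories that stop when they rejoin a known solution, and a rejection step that cancels the initial state. The second tool also gives a factory with expected time $\mathrm{poly}(m/\delta)$ for every polytope that has a factory at all.

Two gaps remain. We do not know whether $O(n^2\log n)$ queries can be reduced to the $O(n\log n)$ that suffice for finding a matching with no guarantee on its marginals. Also, the factory of Theorem 10 computes volumes of polytopes, and we have not shown that its number of flips can be attained in polynomial time.

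## A PROOFS FOR SECTION 3

### A.1 Rounding in polynomial time

*Proof of Theorem 9.* By Lemma 6, the point $Y$ defined by (1) lies in $\mathcal Q$, and its coordinates are at least $\delta'=3\delta/4$. Projection onto $\mathcal A$ is an affine map that fixes $Y$, so $\mathbb E g=Y$ in every iteration. Condition on the $N$ of line 1, which fixes $\theta$. Write $y_{\min}=\min_ey_e$ and $h=\alpha(g-y)$.

*Feasibility.* If $y\in\mathcal Q$ has positive coordinates, then $\|g-y\|_2\le\|\xi-y\|_2\le\sqrt d$. Since $y_{\min}\le1/2$, we get
$$|h_e|\le y_{\min}^2/\sqrt d\le y_e/2.$$
So $y+h$ also lies in $\mathcal Q$ and has positive coordinates.

*Number of iterations.* Let $\Psi(y)=\sum_e1/y_e$. For $|h_e|\le y_e/2$,
$$\frac1{y_e+h_e}\le\frac1{y_e}-\frac{h_e}{y_e^2}+\frac{2h_e^2}{y_e^3}.$$
The step size $\alpha$ is determined by the past, and $\alpha\le y_{\min}^2/d$. Hence the conditional expected change of $\Psi$ is at most
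$$\alpha\sum_e\Big(\frac1{y_e}-\frac{\delta'}{y_e^2}\Big)+\frac{2\alpha^2d}{y_{\min}^3}
\le\alpha\sum_e\Big(\frac3{y_e}-\frac{\delta'}{y_e^2}\Big)
\le\frac{9d\alpha}{2\delta'}-\frac{\delta'\alpha}{2y_{\min}^2}.$$
The last step uses $3s-\delta's^2/2\le9/(2\delta')$.

Call an iteration full if $\alpha=y_{\min}^2/d$. Every iteration except possibly the last is full, and in a full iteration the final term above is $-\delta'/(2d)$. Since $\Lambda=\prod(1-\alpha)$ never drops below $\theta$, the step sizes sum to at most $\ln(1/\theta)$. Also $\Psi\ge0$, and $\Psi(y_0)\le d/\delta$ by the choice of $y_0$.

Sum the bound over the first $t$ iterations and let $t\to\infty$. The number $J$ of full iterations satisfies
$$\frac{\delta'}{2d}\,\mathbb E[J\mid N]\le\frac d\delta+\frac{9d}{2\delta'}\ln\frac1\theta.\tag{2}$$
In particular, the loop ends almost surely, and it ends with $\Lambda=\theta$.

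*Exactness.* Each iteration multiplies $\Lambda$ by $1-\alpha$, and multiplies $y-Y$ by $1-\alpha$ in conditional expectation. Thus $(y-Y)/\Lambda$ is a martingale, with coordinates bounded by $1/\theta$. By optional stopping, the final point satisfies
$$\mathbb E[y\mid N]=f(N)y_0+(1-f(N))Y.$$
By (1), its expectation is $z$.

*Cost.* We have $\mathbb E N\le2m/\delta$, so $\mathbb E\ln(1/\theta)\le5\ln(2m/\delta)$. By (2), the expected number of iterations is $O(m^2\delta^{-2}\log(m/\delta))$. By Lemma 6, given the past, an iteration uses at most
$$\tfrac43m\big(1+\mathbb E N/m^2\big)=O(m+1/\delta)$$
flips in expectation. It needs $O(m^2)$ further operations for the projection. The final rounding solves at most $m$ linear systems. ∎

### A.2 Rounding with the optimal number of flips

We use completeness of exponential families (Lehmann and Romano, 2005, Theorem 4.3.1). Suppose that a family of distributions has densities proportional to $e^{-\langle\zeta,S(c)\rangle}$ with respect to a fixed measure, where $\zeta$ ranges over a nonempty open subset of the Euclidean space in which $S$ takes values. If a bounded measurable function of $S$ has expectation zero for every such $\zeta$, then it is zero almost surely.

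*Proof of Theorem 10.* Let $L\subseteq\mathbb R^d$ be the linear span of $\mathcal Q$, and let $\Pi$ be the orthogonal projection onto $L$. The coordinates of every point of $\mathcal Q$ sum to $m$. A point of $L$ with this sum is therefore an affine combination of points of $\mathcal Q$, and lies in $\mathcal A$. Hence
$$\mathcal Q=\Big\{y\in L:\ y\ge0,\ \sum_ey_e=m\Big\}.\tag{3}$$

Each coordinate $e$ is a side of a coin. For each $e$, use fresh flips until that side appears. Let $c_e$ be a sum of independent rate-one exponential variables, one for each of these flips. The $c_e$ are then independent exponentials with rates $z_e$. The expected number of flips is $\sum_e1/z_e$, which is the quantity in the theorem.

Consider the polytope
$$F(c)=\{c'\ge0:\ \Pi c'=\Pi c\}.$$
It is bounded, because $L$ contains a strictly positive vector. Let $\hat z_e$ be $m$ times the probability that $e$ is the smallest coordinate of a uniform point of $F(c)$, with ties broken by index. Then $\hat z$ is a known function of $\Pi c$. It is nonnegative and its coordinates sum to $m$. The factory rounds $\hat z$ to a vertex. We must show that $\mathbb E\hat z=z$ and that $\hat z\in L$ almost surely.

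Let the rates be any $\zeta\in L\cap(0,\infty)^d$, which is a nonempty open subset of $L$. The density of $c$ on the positive orthant is proportional to
$$e^{-\langle\zeta,c\rangle}=e^{-\langle\zeta,\Pi c\rangle}.$$
So, given $\Pi c$, the vector $c$ is uniform on $F(c)$. Consequently,
$$\mathbb E_\zeta[\hat z_e]=m\Pr\nolimits_\zeta[c_e\text{ is the smallest coordinate}]=\frac{m\,\zeta_e}{\sum_{e'}\zeta_{e'}}.$$
Taking $\zeta=z$ gives $\mathbb E\hat z=z$.

For any $u\perp L$, the same formula gives $\mathbb E_\zeta\langle u,\hat z\rangle=0$ for all these $\zeta$. By completeness, $\langle u,\hat z\rangle=0$ almost surely. Applying this to a basis of $L^\perp$ shows that $\hat z\in L$ almost surely, and so $\hat z\in\mathcal Q$ by (3). ∎

*Proof of Theorem 11.* Let $\mathcal H$ be given by $x_{2i-1}+x_{2i}=2\delta$ for $i=1,\dots,m/2$. At a vertex, each pair of coordinates is $(2\delta,0)$ or $(0,2\delta)$.

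We claim that a factory almost surely sees heads in every pair before it halts. Otherwise, some finite transcript with no heads in, say, the first pair leads to some vertex $v$ with positive probability. Without loss of generality, $v_1=2\delta$. Run the factory at
$$x'=(\epsilon,\,2\delta-\epsilon,\,\delta,\dots,\delta).$$
Since $2\delta<1$, the probability of this transcript and output stays bounded away from zero as $\epsilon\to0$. But the first coordinate of the output is nonnegative and must have expectation $\epsilon$, a contradiction.

The factory thus sees at least $m/2$ heads. At $x=(\delta,\dots,\delta)$, the expected number of heads is $\delta$ times the expected number of flips, and the bound follows. ∎
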